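# On the core of location games and the egalitarian allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puerto, García-Jurado and Fernández (2001) used balanced collections and linear programming to show that a continuous single facility location game has a non empty core when its fixed cost is large enough. We prove their theorem, with the same bounds, by checking two inequalities. The proof shows that, under their hypotheses, the egalitarian allocation is in the core. We also show that, over the whole class of location games, the bounds are tight for every number of players.

**Key words:** Cooperative games, Core, Location, Egalitarian allocation

## 1 Introduction

Users who build a common facility have to agree on its site and on the division of its cost. Location theory deals with the first question. The second leads to a cooperative game, whose core consists of the divisions that no group of users can improve upon by building a facility of its own.

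Games of this kind were studied on networks by Granot (1987) and Tamir (1993). Puerto, García-Jurado and Fernández (2001), from now on PGF, introduced the continuous single facility model. Mallozzi (2011) considered fixed costs that depend on the region, and Fragnelli and Gagliardo (2013) survey the area. The main result of PGF, their Theorem 3.1, gives a sufficient condition for a non empty core. Its proof has three ingredients:

- the theorem of Bondareva (1963) and Shapley (1967), in its form for minimal balanced collections;
- a bound on sums of balancing coefficients, obtained from an optimal basis of a linear program;
- a case analysis of the minimal balanced collections that minimize an auxiliary function.

We know of no other proof, although we have seen the two later papers just cited only in abstract.

In this note we dispense with all three ingredients and verify directly that the equal division of the total cost is in the core. Testing this allocation is an old idea, standard for symmetric games (Shapley and Shubik (1967)). The closest precedents are in PGF itself. Their Proposition 3.1 tests it under a more restrictive hypothesis, and their Theorem 4.2 tests a weighted version for minimax games, one coalition size at a time. What we add is the observation that the two cases of their main theorem amount to a single inequality for the equal share, from which every core constraint follows.

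Section 2 describes the model. Section 3 contains the proof, which uses no outside result, and then discusses tightness.

## 2 Continuous single facility location games

We follow the notation of PGF. A *location situation* $(N,\Phi,d,K)$ consists of:

- a set $N=\{a_1,\dots,a_n\}$ of $n\ge2$ distinct points of $\mathbb R^m$, the users;
- a lower semicontinuous function $\Phi:\mathbb R^n\to\mathbb R$ that vanishes exactly at $0$ and is monotone, that is, $y\le z$ implies $\Phi(y)\le\Phi(z)$;
- a distance $d(r,s)=f(\|r-s\|)$, where $\|\cdot\|$ is a norm and $f$ is lower semicontinuous, non decreasing and non negative, with $f(0)=0$;
- a fixed cost $K\ge0$.

For $S\subset N$ and $x\in\mathbb R^m$, let $d^S(x)\in\mathbb R^n$ have $i$-th coordinate $d(x,a_i)$ if $a_i\in S$, and $0$ otherwise. Put

$$L(S)=\inf_{x\in\mathbb R^m}\Phi(d^S(x)),\qquad l_2=\min_{S\subset N:\,|S|=2}L(S).$$

PGF write the infimum as a minimum, but we do not need it to be attained. The associated *location game* is given by $c(\varnothing)=0$ and $c(S)=K+L(S)$ for $S\neq\varnothing$.

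If $T\subset S$, then $0\le d^T(x)\le d^S(x)$ for every $x$. Applying $\Phi$ and taking infima gives $0\le L(T)\le L(S)$. Since every coalition with at least two members contains a pair,

$$c(S)\ge K\ \text{ if } |S|\ge1,\qquad\quad c(S)\ge K+l_2\ \text{ if } |S|\ge2. \tag{1}$$

These two bounds are all that the proof of the theorem uses about the model.

## 3 The core

A vector $u\in\mathbb R^n$ belongs to $core(c)$ when $\sum_{i=1}^n u_i=c(N)$ and $\sum_{a_i\in S}u_i\le c(S)$ for every $S\subset N$. The *egalitarian allocation* is $(t,\dots,t)$, where

$$t=\frac{K+L(N)}{n}\ge0 .$$

PGF separate their two cases according to whether $n\le 2+l_2/K$. We write this as $(n-2)K\le l_2$, which is equivalent for $K>0$ and also makes sense for $K=0$.

**Theorem 3.1.** *Let $c$ be the game of a location situation $(N,\Phi,d,K)$. Assume that either*

a) *$(n-2)K\le l_2$ and $K(n-1)\ge L(N)$, or*

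b) *$(n-2)K> l_2$ and $K\ge(n-1)L(N)-nl_2$.*

*Then the egalitarian allocation belongs to $core(c)$. In particular, $core(c)\ne\varnothing$.*

*Proof.* The hypothesis is a restatement of

$$(n-1)t\le\min\{(n-1)K,\ K+l_2\}. \tag{2}$$

Indeed, if $(n-2)K\le l_2$, the minimum is $(n-1)K$, and (2) rearranges to $K(n-1)\ge L(N)$. Otherwise the minimum is $K+l_2$, and (2) rearranges to $K\ge(n-1)L(N)-nl_2$.

The shares add up to $c(N)$. By (2) and (1), a coalition $S$ with one member pays $t\le K\le c(S)$, and a coalition with $2\le|S|\le n-1$ pays

$$|S|\,t\le(n-1)t\le K+l_2\le c(S).\qquad\square$$

Solving (2) for $K$ expresses the hypothesis without cases:

$$K\ \ge\ \max\Big\{\frac{L(N)}{n-1},\ (n-1)L(N)-nl_2\Big\}.$$

This contains Proposition 3.1 of PGF, whose assumption is $K\ge(n-1)L(N)$.

The proof of the theorem is complete, and the rest of the section concerns tightness. For $n=2$ the hypothesis reads $K\ge L(N)$. This is also necessary for a non empty core, because each user alone has cost $K$. PGF give examples attaining their bounds for $n=2$ and $n=3$. The following example attains them for every $n\ge3$.

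**Example 3.1.** Fix $n\ge3$, $K\ge0$ and $0<l\le M$. Take any $n$ distinct points of $\mathbb R^m$, with the Euclidean distance. Let $p(y)$ be the number of positive coordinates of $y\in\mathbb R^n$, and define

$$\Phi(y)=\begin{cases}y_1+\dots+y_n&\text{if }p(y)=0,\\ l&\text{if }1\le p(y)\le n-2,\\ M&\text{if }p(y)\ge n-1.\end{cases}$$

This function is monotone and vanishes exactly at $0$. It is lower semicontinuous where $p\ge1$, because positive coordinates stay positive under small perturbations. It is also lower semicontinuous where $p=0$, because there it agrees with its continuous minorant $\min\{0,y_1+\dots+y_n\}$.

For $S\neq\varnothing$, the vector $d^S(x)$ has $|S|-1$ positive coordinates if $x\in S$, and $|S|$ otherwise. Hence $L(S)=0$ for $|S|=1$, $L(S)=l$ for $2\le|S|\le n-1$, and $L(N)=M$. In particular $l_2=l$.

Suppose that the core is non empty. Adding the constraints of the $n$ singletons gives $nt\le nK$. Adding those of the $n$ coalitions of size $n-1$ gives $(n-1)nt\le n(K+l_2)$. Together these are (2). Thus this game has a non empty core if and only if a) or b) holds.

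Consequently, for $n\ge3$ and $l_2>0$, no weaker condition on the four numbers $n$, $K$, $l_2$ and $L(N)$ guarantees a non empty core throughout the class of location games. The example uses a discontinuous $\Phi$, so it does not rule out better bounds for subclasses such as the Weber or minimax games.
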